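# Nested Information for Approximating Linear Operators from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear operator with values in a Hilbert space is approximated from noisy values of linear functionals. The prior $\mu$ is Gaussian, the functionals have $\mu$-norm at most one, and the noise is independent and Gaussian with known variances $\sigma_i^2$. Plaskota found the best $n$ functionals; in general they change with $n$. We prove that if $\sigma_1\le\sigma_2\le\cdots$, then a single infinite sequence of functionals attains the $n$th minimal error, up to an absolute constant, for all $n$ at once. Greedy choice does not achieve this. Even for constant variance, making the first functional optimal can cost a factor arbitrarily close to $\sqrt n$ at step $n$. We also show that the constant must exceed $1.27$, and that no constant works for variances in arbitrary order.

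## 1. Introduction

Let $S:F\to G$ be a continuous linear operator, where $F$ is a real separable Banach space and $G$ is a real separable Hilbert space. Let $\mu$ be a zero mean Gaussian measure on $F$ with positive definite correlation operator $C_\mu$, and put $\|L\|_\mu^2=L(C_\mu L)$ for $L\in F^*$. By *nested information* we mean a sequence
$$N=[L_1,L_2,\dots],\qquad L_i\in F^*,\quad \|L_i\|_\mu\le1 .$$
Given a known sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ of nonnegative numbers, we observe $z_i=L_if+\zeta_i$. The $\zeta_i\sim\mathcal N(0,\sigma_i^2)$ are independent of each other and of $f\sim\mu$. The error after $n$ observations and the $n$th minimal error are
$$r_n(N,\sigma)=\inf_\phi\big(\mathbb E\|Sf-\phi(z_1,\dots,z_n)\|^2\big)^{1/2},\qquad r_n(\sigma)=\inf_N r_n(N,\sigma).$$

For exact data, one sequence of eigenfunctionals is optimal for every $n$; see Traub *et al.* [9]. For noisy data, Plaskota determined $r_n(\sigma)$, first for equal variances [6] and then in general [7]. His optimal functionals are mixtures of eigenfunctionals, and all of them may change when one observation is added. This raises the following question. *How much accuracy is lost if the number of observations is not known in advance?*

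We show that for nondecreasing $\sigma$, and in particular for constant $\sigma$, there is nested information with
$$r_n(N,\sigma)\le C\,r_n(\sigma)\qquad\text{for all }n, \tag{1.1}$$
where $C$ does not depend on $S$, $\mu$, $\sigma$, or $n$.

The closest earlier device known to us is the concatenation of optimal designs of geometrically growing size, used in the asymptotic setting [8, 9]. For constant $\sigma$ it gives $r_n(N,\sigma)\le r_{\lceil n/4\rceil}(\sigma)$. This does not imply (1.1), since one additional observation can reduce the minimal error by an arbitrarily large factor.

Greedy choice of noisy functionals was studied for the information gain by Liu *et al.* [5] and Braun *et al.* [1]. For the mean squared error, Chamon and Ribeiro [3] obtained guarantees that depend on the signal-to-noise ratio. In frame theory, vectors of prescribed lengths are added one at a time in [2], and optimal completions are found in [4]; there the target is the final spectrum. We know of no earlier bound of the form (1.1).

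Section 2 contains two lemmas, and Section 3 proves (1.1). In Section 4 we show that greedy information does not satisfy (1.1), that $C=1$ is impossible, and that the assumption on the order of the variances cannot be dropped.

## 2. Auxiliary Lemmas

We regard functionals as random variables on $(F,\mu)$. A *measurement of $u$ with variance $v$* is a random variable $u+\zeta$, where $\zeta$ is independent of $f$ and has mean zero and variance $v$.

The first lemma is a form of the classical splitting of a sample into its mean and its contrasts.

**Lemma 2.1.** *Let $b_0\ge b_1\ge\dots\ge b_\ell>0$, where $\ell\ge0$, and put $B=\sum_{k=0}^\ell b_k$ and $c_k=b_k/B$. For functionals $u,v_1,\dots,v_\ell$ let*
$$\bar u=u+\sum_{k=1}^\ell c_kv_k .$$
*Suppose that $Z_0$ measures $\bar u$ with variance at most $\alpha/b_0$, where $\alpha\ge1$, and that $Z_k$ measures $\bar u-v_k$ with variance at most $1/b_k$ for $1\le k\le \ell$, all with independent noise. Then*

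(a) *$Z_0-Z_k$ measures $v_k$ with variance at most $(1+\alpha)/b_k$;*

(b) *$\sum_{k=0}^\ell c_kZ_k$ measures $u$ with variance at most $\alpha/B$;*

(c) *for $0\le p\le\ell$, $Z_0-\sum_{k=1}^pc_k(Z_0-Z_k)$ measures $u+\sum_{k>p}c_kv_k$ with variance at most $\alpha/b_0$.*

*Proof.* The measured functionals are found by substitution. The variance bound in (a) follows from $b_0\ge b_k$, and that in (b) from $\sum c_k^2/b_k=1/B$. In (c), put $c=c_1+\dots+c_p\le 1$. The variance is at most $(1-c)^2\alpha/b_0+c/B\le\alpha/b_0$. ∎

Now let $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1>0$, and let $\beta_1\ge\beta_2\ge\dots>0$. A *forest* is a map $\pi$ of the positive integers into themselves with $\pi(i)\le i$. If $\pi(i)=i$, then $i$ is a *root*. Otherwise $i$ is a *child* of its *parent* $\pi(i)$. Put
$$\eta_j(n)=\beta_j+\sum_{j<i\le n,\ \pi(i)=j}\beta_i,\qquad V_n=\sum_{j=1}^n\frac{\lambda_j}{1+\eta_j(n)} .$$

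**Lemma 2.2.** *There is a forest with the following properties.*

(a) *If $h$ has a child $i$, then $\lambda_h>0$, and either $h$ is a root or its parent $g$ satisfies $\eta_g(i-1)\ge11\,\eta_g(h)$.*

(b) *For every $n$ and all $\eta_1^*,\dots,\eta_n^*\ge0$ satisfying $\sum_{j=s}^n\eta_j^*\le\sum_{j=s}^n\beta_j$ for $1\le s\le n$,*
$$V_n\le44^2\sum_{j=1}^n\frac{\lambda_j}{1+\eta_j^*}.$$

*Proof.* Write $p_j(n)=\lambda_j/(1+\eta_j(n))^2$, which is nonincreasing in $n$. We define $\pi(i)$ by induction. Call $j\le i$ *eligible at step $i$* if

- $j=i$, or
- $j<i$ is a root, or
- $j<i$ has a parent $g$ with $\eta_g(i-1)\ge11\eta_g(j)$.

Let $\pi(i)$ be an eligible index with the largest value of $p_j(i-1)$. The index $1$ is always eligible and $\lambda_1>0$, so (a) holds.

Since $\beta$ is nonincreasing, $\eta_j(i)\le2\eta_j(i-1)$. Suppose that $j<i$ is not eligible at step $i$, and let $g$ be its parent. Then $g$ was eligible at step $j$ and remains so. Also $\eta_g(i-1)\le22\eta_g(j-1)$. Hence
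$$p_j(i-1)\le p_j(j-1)\le p_g(j-1)\le22^2p_g(i-1).$$
It follows that for all $j\le i$, eligible or not,
$$p_j(i-1)\le22^2p_{\pi(i)}(i-1)\le44^2p_{\pi(i)}(i). \tag{2.1}$$

Fix $n$, and put $p_j=p_j(n)$ and $q_i=\max_{j\le i}p_j$. Given $i\le n$, apply (2.1) at the last step $i'\le n$ with $\pi(i')=\pi(i)$. This gives $q_i\le44^2p_{\pi(i)}$. As $q_i$ is nondecreasing, summation by parts yields
$$\sum_jp_j\eta_j^*\le\sum_jq_j\eta^*_j\le\sum_iq_i\beta_i\le44^2\sum_hp_h\eta_h(n).$$
Thus $\sum_j p_j(1+\eta_j^*)\le44^2V_n$. By the Cauchy–Schwarz inequality,
$$V_n^2=\Big(\sum_j\sqrt{\lambda_jp_j}\Big)^2\le44^2\,V_n\sum_j\frac{\lambda_j}{1+\eta_j^*}.\qquad∎$$

## 3. Main Result

Let $\xi_j$ be an orthonormal basis of eigenelements of $SC_\mu S^*$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. (The kernel may be omitted, and a finite sequence of eigenvalues is extended by zeros.) Put $\tau_n=\sum_{j>n}\lambda_j<\infty$. The *eigenfunctionals* are $x_j=\lambda_j^{-1/2}\langle S(\cdot),\xi_j\rangle$ if $\lambda_j>0$, and $x_j=0$ otherwise. The nonzero ones are $\mu$-orthonormal. With $y_j=\sqrt{\lambda_j}\,x_j$ we have $Sf=\sum_jy_j\xi_j$ almost surely.

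Suppose that $\sigma$ is nondecreasing and has exactly $n_0\le\infty$ zero terms. Put $\beta_i=\sigma_i^{-2}$ for $i>n_0$. For $n\le n_0$ we have $r_n(\sigma)^2=\tau_n$. For $n>n_0$, Plaskota [7, Theorem 3.1] proved that
$$r_n(\sigma)^2=\tau_n+\min\sum_{j=n_0+1}^n\frac{\lambda_j}{1+\eta^*_j}. \tag{3.1}$$
The minimum is over all $\eta^*_j\ge0$ such that $\sum_{j=s}^n\eta^*_j\le\sum_{j=s}^n\beta_j$ for $n_0<s\le n$, with equality for $s=n_0+1$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For all $S$ and $\mu$ as above and all $0\le\sigma_1\le\sigma_2\le\cdots$, there is nested information $N$ such that*
$$r_n(N,\sigma)\le C\,r_n(\sigma)\qquad\text{for all }n\ge1 .$$
*Each functional of $N$ is a finite linear combination of eigenfunctionals. One may take $C=5000$.*

We first describe the idea. The number $V_n+\tau_n$ is the squared error of a fictitious design in which observation $i$ is used twice, once for $x_i$ and once for the eigenfunctional of its parent. Lemma 2.1 imitates this double use, but it needs an extra measurement $Z_0$ for each group.

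At first we cannot spare an observation for this purpose. We therefore let the parent's own measurement serve as $Z_0$, and perturb it only slightly. As a result, the children in this first group may be measured poorly. Later the eigenvalues are small enough for a few children to wait, and their observations are used to repair the earlier defects.

*Proof of the Theorem.* We take $L_i=x_i$ for $i\le n_0$. If $n_0=\infty$ or $\lambda_{n_0+1}=0$, nothing more is needed. Otherwise, by (3.1) and a shift of indices, we may assume that $n_0=0$ and $\lambda_1>0$.

Take the forest of Lemma 2.2. We construct functionals $\tilde L_i$ with $\|\tilde L_i\|_\mu^2\le18$. Until the last step, the observations are $\tilde L_i+\zeta_i$.

*Step 1. The first group.* We attach a functional $s_h$ to every index $h$. If $h$ has no children, let $s_h=x_h$.

Otherwise let $i_1<i_2<\cdots$ be the finite or infinite list of its children. We call $k$ the *position* of $i_k$. Below, $k$ is zero or a position, and the dependence on $h$ is suppressed. Put
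$$b_0=\beta_h,\quad b_k=\beta_{i_k},\quad w_k=\lambda_{i_k}/\lambda_h\quad(k\ge1),$$
$$B_k=\sum_{l=0}^kb_l,\qquad T_k=\sum_{l>k}w_l,\qquad D_k=T_k+\frac3{B_k}.$$
Both $b_k$ and $w_k$ are nonincreasing. The *mass* of a set of positions is the sum of its $b_l$.

Let $k_0\ge0$ be the least $k$ with $T_k\le1/b_0$. With $1/0=\infty$, put
$$M=\max\{b_0,B_{k_0}/2\},\qquad M_k=\min\{M,1/T_k\},$$
$$P=\max\{M_k:\ k\ge k_0,\ B_k-B_{k_0}\le M_k\}.$$
The value $k=k_0$ is admissible, and $M_k$ takes finitely many values. So the maximum is attained at some $k=m_0$, and
$$b_0\le P\le M,\qquad PT_{m_0}\le1,\qquad B_{m_0}-B_{k_0}\le P. \tag{3.2}$$

For $k\ge k_0$ let $A_k=P+B_k-B_{k_0}$. The definition of $P$ gives $A_k\ge M_k$. Hence either $A_k\ge1/T_k$, or $A_k\ge B_{k_0}/2$ and consequently $B_k\le3A_k$. In both cases
$$1/A_k\le D_k\qquad(k\ge k_0). \tag{3.3}$$

Let $a$ be the largest integer in $[0,k_0]$ with $B:=b_0+B_{k_0}-B_a\ge P$. It exists because $B_{k_0}\ge M$. The *first group* is $U_1=\{a+1,\dots,k_0\}$. If it is nonempty, then $b_0+B_{k_0}-B_{a+1}<P$. In that case its mass is less than $P$, and $b_0<P\le M=B_{k_0}/2$. Therefore
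$$\operatorname{mass}(U_1)\le P,\qquad B_l>B_{k_0}/2\ge P\quad(l\in U_1). \tag{3.4}$$

For $l\in U_1$ put $c_l=b_l/B$, $\theta_l=\min\{1,\sqrt{w_l}/c_l\}$, and $v_l=\theta_lx_{i_l}$. Define
$$s_h=x_h+\sum_{l\in U_1}c_lv_l,\qquad \tilde L_{i_l}=s_h-v_l\quad(l\in U_1). \tag{3.5}$$
All the functionals $s_h$ are now defined, and $\|s_h\|_\mu^2\le2$ by orthogonality.

*Step 2. The later groups.* Again fix $h$ with children. For $t\ge1$, let $m_t$ be the least position with $B_{m_t}-B_{m_{t-1}}\ge2^tP$. If there is none, put $m_t=m_{t+1}=\dots=\infty$, and set $T_\infty=0$. *Epoch $t$* consists of the positions in $(m_{t-1},m_t]$. It is *complete* if $m_t<\infty$.

The mass of epoch $t$ is at most $(2^t+1)P$. By (3.2),
$$A_k\le(2^{t+1}+t)P\le3\cdot2^tP\qquad(k_0\le k\le m_t). \tag{3.6}$$
For $k<k_0$ we have $1/P\le1/b_0<T_k$. Together with (3.3) and (3.6), this gives
$$\frac1{2^tP}\le3D_k\qquad(0\le k\le m_t). \tag{3.7}$$

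In each complete epoch $t\ge2$ we form groups of consecutive positions, each with a *target* functional. Start with $J_t=0$ for $t\le1$, and proceed as follows.

1. For each $l\in U_{t-1}$ in turn, remove from what remains of the epoch its shortest initial segment of mass at least $b_l$. This is a group with target $s_{i_l}$.
2. If $(J_{t-1}+1)PT_{m_{t+1}}\le1$, the rest of the epoch is one more group, with target $x_h$, and $J_t=J_{t-1}+1$. Otherwise the rest is left ungrouped, and $J_t=J_{t-1}$.
3. Let $U_t$ be the set of first positions of the groups just formed.

For incomplete epochs $t\ge2$ put $U_t=\emptyset$.

We check by induction that the construction can be carried out and that $\operatorname{mass}(U_t)\le tP$. For $t=1$ this is (3.4). In rule 1, the group for $l$ has mass at most $2b_l$, since its positions come after $l$. These groups therefore use mass at most $2(t-1)P\le2^{t-1}P$. So they fit into the epoch, and *the rest has mass at least $2^{t-1}P$*. Moreover $|U_t|=|U_1|+J_t$, while $|U_1|b_{k_0}\le P$ and $b_{k_0}\le P$. Hence
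$$\operatorname{mass}(U_t)\le|U_t|\,b_{k_0}\le(1+J_t)P\le tP, \tag{3.8}$$
which completes the induction.

Next we bound the weights $w_l$ on $U_t$, for a complete epoch $t\ge2$. Rule 2 and the monotonicity of $T_k$ give $J_{t-3}PT_{m_{t-2}}\le1$. Since $J_t\le J_{t-3}+3$ and $PT_{m_{t-2}}\le1$, we obtain
$$(1+J_t)PT_{m_{t-2}}\le5 .$$
Epoch $t-1$ contains at least $2^{t-1}P/b_{k_0}$ positions, whose weights sum to at most $T_{m_{t-2}}$. Every later position thus has weight at most $b_{k_0}T_{m_{t-2}}/(2^{t-1}P)$. By (3.8),
$$\sum_{l\in U_t}w_l\le\frac{10}{2^tP}\qquad(t\ge2). \tag{3.9}$$

We now assign the remaining functionals. Suppose that a group formed in this step consists of the children $j_0<\dots<j_\ell$ and has target $u$. Put
$$\tilde L_{j_0}=u+\frac{\sum_{k=1}^\ell\beta_{j_k}s_{j_k}}{\sum_{k=0}^\ell\beta_{j_k}},\qquad \tilde L_{j_k}=\tilde L_{j_0}-s_{j_k}\quad(1\le k\le\ell).$$
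If $j$ is a root, or a child that belongs to no group, put $\tilde L_j=s_j$. Every $\tilde L_j$ has now been defined exactly once. Each is a finite combination of eigenfunctionals and has norm at most $3\sqrt2$.

*Step 3. Parents are measured in time.* We say that $j$ is *read* by time $n\ge j$ if some linear combination of the first $n$ observations measures $s_j$ with variance at most $2/\beta_j$.

Roots and ungrouped children $j$ are read by time $j$. Applying Lemma 2.1(a) and (b) with $\alpha=1$ to the groups of Step 2, we find that

- a child $i_l$ whose position lies in no set $U_t$ is read by time $i_l$;
- a child $i_l$ with $l\in U_t$ is read by time $i_{m_{t+1}}$, provided that $m_{t+1}<\infty$.

If $l\in U_1$ and $k\le m_2$, then (3.4) and (3.6) give $B_k\le B_{k_0}+9P<11B_l$. If $l\in U_t$ with $t\ge2$ and $k\le m_{t+1}$, then $B_l\ge2^{t-1}P$, and
$$B_k\le B_l+(3\cdot2^t+2)P\le8B_l .$$
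So in every case, $B_k\ge11B_l$ implies that $i_l$ is read by time $i_k$. By Lemma 2.2(a), it follows that
$$\text{every index that has children is read before its first child is observed.} \tag{3.10}$$

In particular, we may apply Lemma 2.1 with $\alpha=2$ to the first group (3.5). As $Z_0$ we take the measurement of $s_h$ given by (3.10). Its noise is independent of the noise in the observations $i_1,i_2,\dots$.

*Step 4. The error within one family.* Fix $n$. Let $E_j\le\lambda_j$ be the least mean squared error of a linear estimate of $y_j$ from the first $n$ observations. Let $h\le n$ be read by time $n$, and let $X_h$ be the set of its children $i\le n$ that are not. Suppose that $h$ has children, exactly $k\ge0$ of which are at most $n$. We claim that
$$E_h\le24\lambda_hD_k,\qquad \sum_{i\in X_h}E_i\le90\lambda_hD_k+4\sum_{i\in X_h}\frac{\lambda_i}{1+\beta_i}. \tag{3.11}$$

For the first inequality there are three cases.

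- If $k<k_0$, use Lemma 2.1(c) for the first group. The $v_l$ are orthogonal and $\|c_lv_l\|_\mu^2\le w_l$. Hence $E_h/\lambda_h\le2/b_0+T_k\le3T_k$.
- If $k_0\le k\le m_2$, Lemma 2.1(b) and (3.7) give $E_h/\lambda_h\le2/P\le24D_k$.
- Let $m_t<k\le m_{t+1}$ with $t\ge2$. If epoch $t$ has a group with target $x_h$, then $E_h/\lambda_h\le1/(2^{t-1}P)\le12D_k$. If not, put $J=J_{t-1}$. Rule 2 gives $(J+1)PT_k>1$. When $J\ge1$, the last earlier group with target $x_h$ lies in epoch $J+1$ or later, so its mass is at least $2^JP\ge(J+1)P$. When $J=0$, we use the first group. In both cases $E_h/\lambda_h\le2/((J+1)P)<2T_k$.

For the second inequality, let $l\in U_1$ with $l\le k$ and $\lambda_{i_l}>0$. By Lemma 2.1(a),
$$E_{i_l}\le\frac{3\lambda_{i_l}}{\theta_l^2b_l}=\frac{3\max\{\lambda_{i_l},\lambda_hc_l^2\}}{b_l}\le\frac{3\lambda_{i_l}}{b_l}+\frac{3\lambda_hc_l}{P}.$$
Since $E_{i_l}\le\lambda_{i_l}$ and $\min\{1,3/b\}\le4/(1+b)$, the first term on the right may be replaced by $4\lambda_{i_l}/(1+b_l)$. The resulting bound is trivial if $\lambda_{i_l}=0$. The second terms sum to at most $3\lambda_h/P$. For $l\in U_t$ with $t\ge2$, we simply use $E_{i_l}\le\lambda_hw_l$ and (3.9).

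If $k\le m_2$, the positions of $X_h$ lie in $U_1\cup U_2$, and (3.7) gives $3/P+10/(4P)\le66D_k$. If $m_{t-1}<k\le m_t$ with $t\ge3$, they lie in $U_{t-1}\cup U_t$ by Step 3, and their total weight is at most $30/(2^tP)\le90D_k$. This proves (3.11).

*Step 5. Summation.* Let $\tau_{h,n}$ be the sum of $\lambda_i$ over the children $i>n$ of $h$. In the notation of Step 4, $\lambda_hD_k=\tau_{h,n}+3\lambda_h/\eta_h(n)$. By (3.10), $\eta_i(n)=\beta_i$ for $i\in X_h$. If $\eta_h(n)\ge1$, then (3.11) yields
$$E_h+\sum_{i\in X_h}E_i\le114\,\tau_{h,n}+684\sum_{j\in\{h\}\cup X_h}\frac{\lambda_j}{1+\eta_j(n)}. \tag{3.12}$$
If $\eta_h(n)<1$, then $\eta_j(n)<1$ for every $j$ in the last sum, and (3.12) follows from $E_j\le\lambda_j$. It also holds for a read index $h$ without children, since then $E_h\le\lambda_h\min\{1,2/\beta_h\}$.

By Step 3, the sets $\{h\}\cup X_h$, with $h$ read by time $n$, partition $\{1,\dots,n\}$. Using $E_j\le\lambda_j$ for $j>n$, then Lemma 2.2(b) and (3.1), we get
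$$\sum_{j\ge1}E_j\le115\,\tau_n+684\,V_n\le684\cdot44^2\,r_n(\sigma)^2 .$$

Finally, put $L_i=\tilde L_i/\sqrt{18}$. This is equivalent to multiplying all noise variances by $18$, which multiplies the squared error of a linear estimate by at most $18$. Since $18\cdot684\cdot44^2<5000^2$, the theorem follows. ∎

## 4. Lower Bounds and the Order of the Variances

Greedy information chooses each $L_n$ to minimize $r_n(N,\sigma)$, given $L_1,\dots,L_{n-1}$. The next theorem shows that its very first choice rules out (1.1).

**Theorem 4.1.** *Let $n\ge2$ and $R<n$. There are $S$, $\mu$, and a constant sequence $\sigma$ such that every $N$ with $r_1(N,\sigma)=r_1(\sigma)$ satisfies*
$$r_n(N,\sigma)^2>R\,r_n(\sigma)^2 .$$
*The threshold $n$ is sharp: for every problem with nondecreasing $\sigma$, the information $N=[x_1,x_2,\dots]$ satisfies $r_n(N,\sigma)^2\le n\,r_n(\sigma)^2$ for all $n\ge1$.*

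*Proof.* The last assertion follows from (3.1), because every admissible $\eta^*$ has $\eta_j^*\le n\beta_j$.

For the first, let $F=G=\mathbb R^n$ with the standard Gaussian measure. Take $S=\operatorname{diag}(1,\sqrt\varepsilon,\dots,\sqrt\varepsilon)$ and $\sigma_i=\varepsilon$, where $0<\varepsilon<1$, and put $\beta=\varepsilon^{-2}$. Choosing $\eta^*_j=\beta\sqrt\varepsilon$ for $j\ge2$ in (3.1) gives
$$r_n(\sigma)^2\le(1+o(1))\,\varepsilon^2/n\qquad(\varepsilon\to0).$$

Observing $L_1=\langle a,\cdot\rangle$ reduces the squared error by $|Sa|^2/(\varepsilon^2+|a|^2)$. Hence $r_1(N,\sigma)=r_1(\sigma)$ forces $L_1=\pm x_1$. Write the coefficient matrix of $L_2,\dots,L_n$ as $(u\ \ A)$, where $u$ is the first column. Then $|u|^2\le n$, and $A$ is square.

Suppose that $r_n(N,\sigma)^2\le\varepsilon^2$. Even if $x_1$ is revealed, the conditional covariance of $(x_2,\dots,x_n)$ is $(I+\beta A^TA)^{-1}$. So this matrix has trace at most $\varepsilon$. As $A$ is square, $(I+\beta AA^T)^{-1}$ has the same eigenvalues. The reciprocal of the posterior variance of $x_1$ is therefore
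$$1+\beta+\beta u^T(I+\beta AA^T)^{-1}u\le1+\beta+\beta n\varepsilon .$$
Thus $r_n(N,\sigma)^2\ge\varepsilon^2/(1+n\varepsilon+\varepsilon^2)$, whether or not our supposition holds. Now let $\varepsilon\to0$. ∎

Some loss is unavoidable for all nested information, already with two observations.

**Theorem 4.2.** *Let $\rho\ge1$ and $1\le R<(1+\sqrt{1+4\rho})/2$. There are $S$, $\mu$, and $\sigma$ with $\sigma_1^2=\rho\sigma_i^2>0$ for $i\ge2$, such that every $N$ satisfies $r_n(N,\sigma)^2>R\,r_n(\sigma)^2$ for $n=1$ or for $n=2$.*

*Proof.* Let $F=G=\mathbb R^2$ with the standard Gaussian measure. Take $S=\operatorname{diag}(1,\sqrt\varepsilon)$ and $\sigma_1=\varepsilon$. The minimal errors do not depend on the order of the observations, so (3.1) applies. Using $\eta_2^*=\varepsilon^{-3/2}$ for $n=2$, we obtain, as $\varepsilon\to0$,
$$r_1(\sigma)^2=(1+o(1))\,\varepsilon,\qquad r_2(\sigma)^2\le(1+o(1))\,\frac{\varepsilon^2}{1+\rho}.$$

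Suppose that for every small $\varepsilon$ some $N$ has both squared ratios at most $R$. Write $L_i=\alpha_iy_1+\gamma_iy_2$, where $y=Sf$ and $|\alpha_i|\le1$. Choose a unit vector $v$ with $\alpha_1v_1+\gamma_1v_2=0$, and a unit vector $v^\perp$ orthogonal to it. Then $L_1$ is a function of $\langle y,v^\perp\rangle$, so
$$r_1(N,\sigma)^2\ge\operatorname{Var}\big(\langle y,v\rangle\mid\langle y,v^\perp\rangle\big)=\frac{\varepsilon}{\varepsilon v_1^2+v_2^2}.$$

The best estimate from two observations is linear, say $z_1g_1+z_2g_2$ with $g_i\in\mathbb R^2$. Put $Qy=\sum_i(\alpha_iy_1+\gamma_iy_2)g_i$, and let $e_1,e_2$ be the coordinate vectors. Then
$$r_2(N,\sigma)^2=|e_1-Qe_1|^2+\varepsilon|e_2-Qe_2|^2+\varepsilon^2\big(|g_1|^2+|g_2|^2/\rho\big).$$
Hence $Q\to I$, and the $g_i$ are bounded. Pass to a subsequence along which $v,v^\perp,\alpha_i,g_i$ converge, and use the same letters for the limits. Since $Qv$ is always a multiple of $g_2$, the limits satisfy
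$$v_2^2\ge\frac1R,\qquad g_2\perp v^\perp,\qquad e_1=\alpha_1g_1+\alpha_2g_2,\qquad |g_1|^2+\frac{|g_2|^2}\rho\le\frac R{1+\rho}.$$
Taking the components of the third relation along $v^\perp$ and $v$, we get
$$v_2^2\le\langle g_1,v^\perp\rangle^2,\qquad v_1^2\le(1+\rho)\big(\langle g_1,v\rangle^2+|g_2|^2/\rho\big).$$
Therefore $R\ge(1+\rho)v_2^2+v_1^2\ge1+\rho/R$, contrary to the choice of $R$. ∎

For $\rho\ge1$, let $C(\rho)$ be the infimum of the constants for which (1.1) can be achieved in all problems with $\sigma_i^2\le\rho\sigma_j^2$ whenever $i\le j$.

**Corollary 4.1.** *For every $\rho\ge1$,*
$$\Big(\frac{1+\sqrt{1+4\rho}}2\Big)^{1/2}\le C(\rho)\le5000\sqrt\rho .$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, apply Theorem 3.1 to $\bar\sigma_j=\max_{i\le j}\sigma_i$, which satisfies $\sigma\le\bar\sigma\le\sqrt\rho\,\sigma$. Optimal estimates are linear. The squared error of a linear estimate is a nonnegative constant plus a nonnegative combination of the variances. Hence
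$$r_n(N,\sigma)\le r_n(N,\bar\sigma)\le5000\,r_n(\bar\sigma)\le5000\sqrt\rho\;r_n(\sigma).\qquad∎$$

In particular, the best constant in Theorem 3.1 is at least $1.272\ldots$, the square root of the golden ratio, and no constant works for all orders of the variances. We have not tried to optimize the number $5000$. We do not know the value of $C(1)$, nor where between $\rho^{1/4}$ and $\rho^{1/2}$ the order of $C(\rho)$ lies. Our construction uses the whole sequence $\sigma$, and we leave open whether (1.1) can be achieved when nondecreasing variances are revealed one at a time.
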